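\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\pto}[1]{\stackrel{#1}{\mapsto}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\modelsSL}{\models_{\mathrm{SL}}}
\newcommand{\rds}{\mathit{rds}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\sframed}{\mathsf{sframed}}
\newcommand{\wpch}{\mathit{wp}_{\mathrm{ch}}}
\newcommand{\inhale}{\mathtt{inhale}}
\newcommand{\exhale}{\mathtt{exhale}}

\title{Separation Logic and Implicit Dynamic Frames:\\
A Short Proof of the Correspondence for Finite Permission Masks}
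\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separation logic describes memory by partial heaps, whereas implicit dynamic frames uses a total heap and a permission mask. Parkinson and Summers connected the two with a common semantics and two theorems. The first says that their semantics agrees with the standard intuitionistic one on every separation logic assertion. The second says that, for their restricted separation logic, Chalice's encodings of inhale and exhale compute the separation logic weakest pre-conditions. We give short, self-contained proofs of both. For the first, we choose a smallest counterexample. For the second, we fix the final heap of an inhale in advance, which removes any need for currying laws for the magic wand. We make explicit two conventions on which the original proofs also rely: masks and partial heaps have finite support, and a restricted existential does not bind its own receiver. Neither convention can be dropped.
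\end{abstract}

\section{Introduction}

Separation logic (SL) \cite{IO01} and implicit dynamic frames (IDF) \cite{SJP09} both control access to the heap by permissions. In SL, one points-to assertion supplies both the permission to a location and its value. In IDF these are stated separately, and expressions may read the heap. This suits first-order verifiers such as Chalice \cite{LM09}, which processes specifications through two commands, $\inhale$ and $\exhale$.

Parkinson and Summers \cite{PS12} placed both assertion languages inside one logic, Total Heaps Permission Logic (TPL). Their correspondence consists of two theorems. Theorem~3.20 of \cite{PS12} identifies the TPL and partial heap meanings of SL assertions. Theorem~5.6 shows that, for an assertion $a$ of a restricted SL and its Chalice translation $[a]$, the weakest pre-conditions of $\exhale\,[a]$ and $\inhale\,[a]$ for an arbitrary TPL post-condition $A$ are $a*A$ and $a\wand A$.

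Much of the original development serves to handle $\inhale$. Chalice inhales $p*q$ by inhaling $p$ and then $q$, so an induction on weakest pre-conditions has to turn $(p*q)\wand A$ into $p\wand(q\wand A)$. This law is false in TPL in general, and a considerable theory is needed to recover enough of it.

We compare sets of final states instead. An inhale overwrites each location at most once, at the moment when it becomes readable. If only readable locations are ever read, then \emph{every read returns the value that the location has in the final heap}. The whole assertion is therefore evaluated in one heap, and inhaling it just adds up its permissions in that heap. These are the states which the wand inspects.

\subsubsection*{Outline}
After recalling the two source languages (\S\ref{sec:background}), we treat the semantics of TPL (\S\ref{sec:tpl}), Chalice's verification conditions (\S\ref{sec:vc}) and the translation (\S\ref{sec:mapping}). We then discuss earlier work (\S\ref{sec:related}) and infinite masks (\S\ref{sec:extensions}). With masks and partial heaps of finite support, we prove the following, using no result of \cite{PS12}.
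\begin{itemize}
\item The two semantics agree on all SL assertions, with implications and wands nested arbitrarily (Theorem~\ref{thm:correctness}).
\item For every TPL post-condition, exhaling a Chalice assertion computes $*$, and inhaling a syntactically self-framing one computes $\wand$ (Theorem~\ref{thm:chalice}).
\item The same holds for translations of restricted SL assertions, in which no existential binds its own receiver (Theorem~\ref{thm:wp} and Corollary~\ref{cor:final}).
\end{itemize}
Finiteness is not written into the definitions of \cite{PS12}, but its Lemma~3.9 is proved by induction on the support of a mask, and both theorems depend on that lemma. Proposition~\ref{prop:infinite} shows that both fail when infinite supports are allowed.

\subsubsection*{Comparison with the original proof}
We keep one general fact about TPL, closure under adding permissions, and prove it directly. The following parts of \cite{PS12} are no longer needed:
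\begin{itemize}
\item extension framing, and preservation of minimal extensions (Lemmas~3.15 and 3.16);
\item decomposition and composition of minimal extensions (Lemmas~3.23 and 3.25);
\item the conditional currying laws (Proposition~3.26);
\item stability of the self-framing check, and its link to currying (Lemmas~4.5 and 4.6);
\item the exchange of assertions with inhales (Lemmas~4.11 and 4.12).
\end{itemize}
Some of these results have independent interest, and we do not reprove them.

\section{Background}\label{sec:background}

The definitions of the logics and commands are those of \cite{PS12}, in lighter notation.

\subsection{Standard Separation Logic}
\emph{Values} are object identifiers, integers and $\mathtt{null}$. A \emph{location} is a pair of an object identifier and a field. Like \cite{PS12}, we take field lookups to be always defined. This can be arranged by typing, or by letting every value serve as an object identifier. \emph{Permissions} are rationals in $[0,1]$, and $\pi$ ranges over the positive ones. An environment $\sigma$ gives values to variables; we omit it when it does not change.

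A \emph{partial heap} $h$ maps finitely many locations to pairs of a value and a positive permission \cite{BCOP05}. We write $h\perp h'$ if, at each common location, the values agree and the permissions sum to at most $1$. In that case $h*h'$ is their union, with permissions added at common locations.

\begin{definition}[Separation Logic]
Expressions and assertions are given by
\begin{align*}
e&::=x\mid\mathtt{null}\mid n\\
a&::=e=e\mid e\neq e\mid e.f\pto{\pi}e\mid a*a\mid a\wand a\mid a\wedge a\mid a\vee a\mid a\to a\mid\exists x.\,a.
\end{align*}
Equations, disequations, $\wedge$, $\vee$ and $\exists$ have their usual meanings, and
\begin{align*}
h\modelsSL e.f\pto{\pi}e'&\iff h[\sem e,f]=(\sem{e'},\pi')\text{ for some }\pi'\geq\pi,\\
h\modelsSL a_1*a_2&\iff h=h_1*h_2\text{ for some }h_1\modelsSL a_1,\ h_2\modelsSL a_2,\\
h\modelsSL a_1\wand a_2&\iff\forall h'\perp h.\ (h'\modelsSL a_1\Rightarrow h*h'\modelsSL a_2),\\
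h\modelsSL a_1\to a_2&\iff\forall h'\perp h.\ (h*h'\modelsSL a_1\Rightarrow h*h'\modelsSL a_2).
\end{align*}
\end{definition}

\subsection{Chalice and Implicit Dynamic Frames}
A \emph{total heap} $H$ or $K$ gives a value to every location. A \emph{mask} $P$, $Q$ or $R$ gives a permission to every location, and its set of \emph{readable} locations $\rds(P)=\{\ell\mid P[\ell]>0\}$ is finite. Masks are added, subtracted and compared pointwise. A \emph{state} consists of a total heap, a mask and an environment.

\begin{definition}[Chalice Assertions and Commands]
Expressions, boolean expressions and assertions are given by
\[
E::=e\mid E.f\qquad B::=E=E\mid E\neq E\mid B*B\qquad
p::=B\mid\acc(E.f,\pi)\mid p*p\mid B\to p.
\]
Here $\sem{E.f}_H=H[\sem E_H,f]$, and $*$ on booleans is conjunction. Commands act on variables $\mathcal H$ and $\mathcal P$, which hold the heap and the mask. With $\ell=(\sem E_{\mathcal H},f)$, and $c$ standing for either $\inhale$ or $\exhale$, they are
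\begin{align*}
\exhale\ B&=\mathtt{assert}\ B\\
\inhale\ B&=\mathtt{assume}\ B\\
\exhale\ \acc(E.f,\pi)&=\mathtt{assert}\ \mathcal P[\ell]\geq\pi;\ \mathcal P[\ell]:=\mathcal P[\ell]-\pi\\
\inhale\ \acc(E.f,\pi)&=\mathtt{if}\ \mathcal P[\ell]=0\ \mathtt{then}\ (\mathcal P[\ell]:=\pi;\ \mathtt{havoc}\ \mathcal H[\ell])\\
&\qquad\mathtt{else}\ (\mathtt{assume}\ \mathcal P[\ell]\leq1-\pi;\ \mathcal P[\ell]:=\mathcal P[\ell]+\pi)\\
c\,(p*q)&=c\,p;\ c\,q\\
c\,(B\to p)&=\mathtt{if}\ B\ \mathtt{then}\ c\,p.
\end{align*}
\end{definition}

This is Figure~1 of \cite{PS12}, with choices between mutually exclusive assumptions written as conditionals. A havoc assigns an arbitrary value, and is the only source of nondeterminism. A run \emph{fails} at a false $\mathtt{assert}$, is discarded at a false $\mathtt{assume}$, and otherwise \emph{completes}. The first-order formula $\wpch(C,\phi)$ is the usual weakest pre-condition. It holds in a state exactly when no run of $C$ from that state fails and every completed run ends in a state satisfying $\phi$.

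\section{Total Heaps Permission Logic}\label{sec:tpl}

\subsection{Total Heap Semantics}
TPL assertions $A$ are formed like SL assertions, but with expressions $E$ in place of $e$ and with the further atoms $\acc(E.f,\pi)$ and $\acc(E.f,\_)$.

We call $A_1\wand A_2$ and $A_1\to A_2$ \emph{conditionals}. They differ only in whether $A_1$ may use the permissions already held. To treat them together, we put $\varepsilon=0$ for $\wand$ and $\varepsilon=1$ for $\to$.

\begin{definition}[Semantics of TPL]
Equations and disequations are evaluated in the total heap, and $\wedge$, $\vee$ and $\exists$ have their usual meanings. With $\ell=(\sem E_H,f)$,
\begin{align*}
H,P\models\acc(E.f,\pi)&\iff P[\ell]\geq\pi,\\
H,P\models\acc(E.f,\_)&\iff P[\ell]>0,\\
H,P\models E.f\pto{\pi}E'&\iff P[\ell]\geq\pi\text{ and }H[\ell]=\sem{E'}_H,\\
H,P\models A_1*A_2&\iff P=P_1+P_2\text{ with }H,P_1\models A_1\text{ and }H,P_2\models A_2.
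\end{align*}
A \emph{counterexample} to a conditional at $(H,P)$ is a pair $(K,Q)$ such that $P+Q\leq1$, $K$ agrees with $H$ on $\rds(P)$, and
\[
K,\varepsilon P+Q\models A_1\qquad\text{but}\qquad K,P+Q\not\models A_2.
\]
The counterexample is
\begin{itemize}
\item \emph{local} if $K$ agrees with $H$ outside $\rds(Q)\setminus\rds(P)$;
\item \emph{minimal} if no $Q'\leq Q$ with $\rds(Q')\subsetneq\rds(Q)$ has $K,\varepsilon P+Q'\models A_1$.
\end{itemize}
The conditional holds at $(H,P)$ if and only if it has no minimal local counterexample there.
\end{definition}

The last clause is that of \cite[Definition~3.7]{PS12}, stated negatively. Locality is their locally-havoced extension, and minimality is their minimal permission extension.

\subsection{Weakening}

\begin{lemma}[Weakening]\label{lem:weakening}
If $H,P\models A$ and $P\leq P'$, then $H,P'\models A$.
\end{lemma}
\begin{proof}
We use induction on $A$. Atoms, $\wedge$, $\vee$ and $\exists$ are immediate. For $*$, give the surplus $P'-P$ to one conjunct.

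For a conditional, we turn a minimal local counterexample $(K,Q)$ at $(H,P')$ into one at $(H,P)$. Among the masks
\[
R\leq\varepsilon(P'-P)+Q\qquad\text{with}\qquad K,\varepsilon P+R\models A_1,
\]
choose one with $|\rds(R)|$ least; the upper bound is itself such a mask. Since $P+R\leq P'+Q$, the induction hypothesis gives $K,P+R\not\models A_2$. So $(K,R)$ is a minimal counterexample at $(H,P)$.

Let $Q'$ equal $Q$ on $\rds(R)$ and $0$ elsewhere. Then $\varepsilon P+R\leq\varepsilon P'+Q'$, so $K,\varepsilon P'+Q'\models A_1$ by induction. Minimality of $Q$ forces $\rds(Q)\subseteq\rds(R)$. Hence $\rds(Q)\setminus\rds(P')\subseteq\rds(R)\setminus\rds(P)$, and $(K,R)$ is local.
\end{proof}

\subsection{Correspondence with Separation Logic Semantics}
Let $H\res P$ be the partial heap which maps each $\ell\in\rds(P)$ to $(H[\ell],P[\ell])$.

\begin{theorem}[{Correctness of the Semantics; \cite[Theorem~3.20]{PS12}}]\label{thm:correctness}
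For every SL assertion $a$, total heap $H$, mask $P$ and environment $\sigma$, with all masks and partial heaps of finite support,
\[
H,P,\sigma\models a\iff H\res P,\sigma\modelsSL a.
\]
\end{theorem}
\begin{proof}
We use induction on $a$. The atoms agree because SL expressions do not read the heap, and $\wedge$, $\vee$ and $\exists$ are immediate. For $*$, the splittings of $H\res P$ are exactly $(H\res P_1)*(H\res P_2)$ with $P=P_1+P_2$.

Let $a$ be a conditional with operands $a_1,a_2$. The partial heaps $h'\perp H\res P$ are exactly the heaps $K\res Q$ such that $P+Q\leq1$ and $K$ agrees with $H$ on $\rds(P)$. (Given $h'$, take its permissions for $Q$, and overwrite $H$ with its values to get $K$.) Moreover $(H\res P)*(K\res Q)=K\res(P+Q)$. By induction, then, $a$ fails in SL exactly when it has a counterexample at $(H,P)$. It remains to show that if there is a counterexample, there is a minimal local one.

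Among all counterexamples, take $(K,Q)$ with $|\rds(Q)|$ least, and reset $K$ to $H$ outside $\rds(P+Q)$. By induction, $a_1$ and $a_2$ depend only on the restricted heaps, so the pair is still a counterexample. It is now local. If some $Q'$ violated minimality, then $K,P+Q'\not\models a_2$ by Lemma~\ref{lem:weakening}, and $(K,Q')$ would be a smaller counterexample.
\end{proof}

\section{Verification Conditions}\label{sec:vc}

A TPL assertion $A$ can be read as a predicate on $\mathcal H$, $\mathcal P$ and the environment. This predicate is written $\mathsf{interp}(A)$ in \cite{PS12}, and simply $A$ here. We write $\equiv$ for agreement in all states. The separation logic weakest pre-conditions of $\exhale\ p$ and $\inhale\ p$ are defined to be $p*A$ and $p\wand A$. We now compare them with Chalice's.

\subsection{Chalice Assertions in a Fixed Heap}
Once the heap is fixed, a Chalice assertion asks for a definite amount of permission.

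\begin{definition}[Demand]
The \emph{demand} $d_p(H)$ is either a map from locations to non-negative rationals, or a symbol $\infty$ which absorbs addition and exceeds every such map:
\begin{align*}
d_B(H)&=0\text{ if $B$ is true in $H$, and $\infty$ otherwise},\\
d_{\acc(E.f,\pi)}(H)&=\pi\text{ at }(\sem E_H,f)\text{, and $0$ elsewhere},\\
d_{p*q}(H)&=d_p(H)+d_q(H),\\
d_{B\to p}(H)&=d_p(H)\text{ if $B$ is true in $H$, and $0$ otherwise}.
\end{align*}
The set $\Ext_p(H,P)$ consists of the states $(K,P')$ such that
\[
P'=P+d_p(K)\leq1\qquad\text{and}\qquad K\text{ agrees with }H\text{ outside }\rds(P')\setminus\rds(P).
\]
\end{definition}

The demand in $\Ext_p$ is computed in the \emph{new} heap $K$. For instance, in $\acc(x.f,1)*\acc(x.f.g,1)$ the second location depends on the value just acquired for the first.

\begin{lemma}[Semantics by Demands]\label{lem:demand}
For every Chalice assertion $p$ and TPL assertion $A$:
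\begin{enumerate}
\item[(1)] $H,P\models B\to A$ iff $B$ is false in $H$ or $H,P\models A$;
\item[(2)] $H,P\models p$ iff $d_p(H)\leq P$;
\item[(3)] $H,P\models p*A$ iff $d_p(H)\leq P$ and $H,P-d_p(H)\models A$;
\item[(4)] $H,P\models p\wand A$ iff $A$ holds throughout $\Ext_p(H,P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The truth of $B$ does not depend on the mask. So a counterexample is minimal and local exactly when $Q=0$ and $K=H$.

(2) Use induction on $p$, with (1) for implications. For $p*q$, the mask $P$ splits into parts above $d_p(H)$ and $d_q(H)$ exactly when it is above their sum.

(3) By (2), the largest mask that can be left for $A$ is $P-d_p(H)$. Apply Lemma~\ref{lem:weakening}.

(4) Let $(K,Q)$ be a minimal local counterexample. By (2) and minimality, $d_p(K)\leq Q$ and $\rds(d_p(K))=\rds(Q)$. So $(K,P+d_p(K))$ lies in $\Ext_p(H,P)$, and $A$ fails there by Lemma~\ref{lem:weakening}. Conversely, if $A$ fails at $(K,P')\in\Ext_p(H,P)$, then $(K,d_p(K))$ is a local counterexample, which is minimal by (2).
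\end{proof}

The \emph{dry run} of $p$ is the execution of $\inhale\ p$ with all havocs skipped. Like $\exhale\ p$, it is deterministic and leaves the heap alone.

\begin{lemma}[Runs without Havoc]\label{lem:dry}
From a state $(K,P)$:
\begin{enumerate}
\item[(1)] $\exhale\ p$ completes in $(K,P-d_p(K))$ if $d_p(K)\leq P$, and otherwise fails;
\item[(2)] the dry run of $p$ completes in $(K,P+d_p(K))$ if $P+d_p(K)\leq1$, and is otherwise discarded.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $p$. The cases $B$, $\acc$ and $B\to p$ restate the definitions. For $p*q$ the two changes to the mask add up. Since demands are non-negative, the bound on the total implies the bound after $p$ alone.
\end{proof}

\subsection{Self-Framing}
Evaluating $E.f$ means evaluating $E$ and then \emph{reading} the location $(\sem E,f)$. The commands for $\acc(E.f,\pi)$ evaluate only $E$. We evaluate $B_1*B_2$ from the left, skipping $B_2$ if $B_1$ is false.

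\begin{definition}[Guarded Assertions]
A Chalice assertion is \emph{guarded} if its dry run, from any state, reads only locations which are readable at the time of the read.
\end{definition}

Chalice's well-formedness check ensures this property. Following \cite[Definition~4.4]{PS12}, $p$ is \emph{syntactically self-framing} if the TPL assertion $\sframed(p)$ holds in all states. Here $\sframed(e)$ is true, and
\begin{align*}
\sframed(E.f)&=\sframed(E)\wedge\acc(E.f,\_),\\
\sframed(E=E')=\sframed(E\neq E')&=\sframed(E)\wedge\sframed(E'),\\
\sframed(B_1*B_2)&=\sframed(B_1)\wedge(B_1\to\sframed(B_2)),\\
\sframed(\acc(E.f,\pi))&=\sframed(E),\\
\sframed(B\to p)&=\sframed(B)\wedge(B\to\sframed(p)),\\
\sframed(p*q)&=\sframed(p)\wedge(p\wand\sframed(q)).
\end{align*}

\begin{lemma}\label{lem:sframed}
Every syntactically self-framing assertion is guarded.
\end{lemma}
\begin{proof}
We show by induction on an expression or assertion $X$ that, if $K,P\models\sframed(X)$, then evaluating or dry-running $X$ from $(K,P)$ reads only readable locations. For $E.f$, the conjunct $\acc(E.f,\_)$ covers the last read. Comparisons and $\acc$ follow directly, and $B_1*B_2$ and $B\to p$ follow by Lemma~\ref{lem:demand}(1). For $p*q$, the dry run can reach $q$ only in the state $(K,P+d_p(K))$. This state lies in $\Ext_p(K,P)$, so it satisfies $\sframed(q)$ by Lemma~\ref{lem:demand}(4).
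\end{proof}

\subsection{Relationship}
The next lemma is the main step. It reduces each run of an inhale to the dry run in its final heap.

\begin{lemma}[Outcomes of an Inhale]\label{lem:outcomes}
If $p$ is guarded, the final states of the completed runs of $\inhale\ p$ from $(H,P)$ are exactly the members of $\Ext_p(H,P)$.
\end{lemma}
\begin{proof}
We count the inhale of one $\acc$ atom as a single step. During an inhale permissions only grow, and a location is havoced exactly in the step which makes it readable.

For a heap $K$ which agrees with $H$ on $\rds(P)$, let the \emph{$K$-run} be the run from $(H,P)$ in which a havoc of $\ell$ always returns $K[\ell]$. After each step, its heap agrees with $K$ on all readable locations. It therefore takes the same steps as the dry run from $(K,P)$. Indeed, as long as the two runs have taken the same steps, they have the same mask. The next evaluation in the dry run reads only readable locations, because $p$ is guarded, and so it gives the same result in the $K$-run.

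By Lemma~\ref{lem:dry}(2), the $K$-run thus completes exactly when $P'=P+d_p(K)\leq1$, and its final mask is then $P'$. Its final heap is $K$ on $\rds(P')\setminus\rds(P)$ and $H$ elsewhere. In particular, each $(K,P')\in\Ext_p(H,P)$ is reached by the $K$-run.

Conversely, suppose that a run completes in $(K,P')$. It has havoced each location of $\rds(P')\setminus\rds(P)$ once, and no others. So $K$ agrees with $H$ outside that set, and the run is the $K$-run. Hence $P'=P+d_p(K)\leq1$, and $(K,P')\in\Ext_p(H,P)$.
\end{proof}

\begin{theorem}[{Chalice's Verification Conditions; \cite[Lemma~4.9, Corollary~4.13]{PS12}}]\label{thm:chalice}
With masks of finite support, every Chalice assertion $p$ and TPL assertion $A$ satisfy
\[
\wpch(\exhale\ p,A)\equiv p*A.
\]
If $p$ is guarded, and in particular if it is syntactically self-framing, then also
\[
\wpch(\inhale\ p,A)\equiv p\wand A.
\]
\end{theorem}
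\begin{proof}
For $\exhale$, compare Lemma~\ref{lem:dry}(1) with Lemma~\ref{lem:demand}(3). For $\inhale$, which never fails, compare Lemma~\ref{lem:outcomes} with Lemma~\ref{lem:demand}(4). Lemma~\ref{lem:sframed} gives the special case.
\end{proof}

\section{Mapping Separation Logic into Implicit Dynamic Frames}\label{sec:mapping}

\begin{definition}[Restricted Separation Logic and its Translation]
The \emph{restricted} SL assertions are
\[
b::=e=e\mid e\neq e\mid b*b\qquad
a::=b\mid e.f\pto{\pi}e\mid a*a\mid b\to a\mid\exists v.\,(e.f\pto{\pi}v*a),
\]
where, in the last form, the receiver $e$ is not $v$. They are translated into Chalice by
\begin{gather*}
[b]=b,\qquad[a_1*a_2]=[a_1]*[a_2],\qquad[b\to a]=b\to[a],\\
[e.f\pto{\pi}e']=\acc(e.f,\pi)*(e.f=e'),\\
[\exists v.\,(e.f\pto{\pi}v*a)]=\acc(e.f,\pi)*\bigl([a][e.f/v]\bigr).
\end{gather*}
\end{definition}

The condition on $e$ is implicit in \cite{PS12}, where the witness is meant to be the content of a given location. Without it, the closed assertion $\exists v.\,(v.f\pto{1}v*0=0)$ would translate to one whose truth depends on a free variable $v$.

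\begin{lemma}[Properties of the Translation]\label{lem:translation}
For every restricted assertion $a$, we have $[a]\equiv a$, and $[a]$ is guarded.
\end{lemma}
\begin{proof}
The equivalence is an induction on $a$, in which only the existential needs comment. There the location $\ell=(\sem e,f)$ does not depend on $v$, so the witness must be $H[\ell]$. A demand evaluates all its expressions in one heap. Hence, in $H$, the demand of $[a]$ under $\sigma[v\mapsto H[\ell]]$ equals that of $[a][e.f/v]$ under $\sigma$. Lemma~\ref{lem:demand}(2) and the induction hypothesis finish this case.

For guardedness, we claim that each occurrence of an expression $E.f$ in $[a]$ lies in the right operand of a subformula $\acc(E.f,\pi)*q$. The whole first argument of an $\acc$ is exempt, since it is not read, but its proper subexpressions count. The claim is clear for booleans and points-to assertions, and it passes through $*$ and $\to$. Substituting $e.f$ for $v$ changes each old occurrence and its guard in the same way. The new occurrences are copies of $e.f$, and they lie to the right of the new $\acc(e.f,\pi)$. This proves the claim. In a dry run the heap is constant and permissions only grow, so each guard makes its location readable before that location is read.
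\end{proof}

\begin{theorem}[{Equivalence of Weakest Pre-conditions; \cite[Theorem~5.6]{PS12}}]\label{thm:wp}
Let $a$ be a restricted SL assertion (so no existential binds its own receiver), and let $A$ be any TPL assertion. With masks of finite support,
\[
\wpch(\exhale\,[a],A)\equiv a*A\qquad\text{and}\qquad\wpch(\inhale\,[a],A)\equiv a\wand A.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:translation}, both parts of Theorem~\ref{thm:chalice} apply to $[a]$. The clauses for $*$ and $\wand$ use their operands only through the states which satisfy them, so $[a]*A\equiv a*A$ and $[a]\wand A\equiv a\wand A$.
\end{proof}

\begin{corollary}[{Separation Logic in Chalice; \cite[Corollary~5.7]{PS12}}]\label{cor:final}
Under the same assumptions, for every SL assertion $a'$ and every state $(H,P,\sigma)$,
\begin{align*}
H\res P,\sigma\modelsSL a*a'&\iff\wpch(\exhale\,[a],a')\text{ holds in }(H,P,\sigma),\\
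H\res P,\sigma\modelsSL a\wand a'&\iff\wpch(\inhale\,[a],a')\text{ holds in }(H,P,\sigma).
\end{align*}
On the right, $a'$ may be replaced by any equivalent TPL assertion, such as $[a']$ when that is defined.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:correctness} to $a*a'$ and $a\wand a'$, and then Theorem~\ref{thm:wp}.
\end{proof}

\section{Related Work}\label{sec:related}

The logic TPL, the translation and the correspondence theorems are due to Parkinson and Summers \cite{PS12}. Their conference paper \cite{PS11} uses a simpler semantics without minimal extensions. That semantics does not model Chalice's implication, so its correspondence theorem is a different statement.

Several of our steps descend from \cite{PS12}. Lemma~\ref{lem:weakening} is their Proposition~3.13, and its proof condenses their argument together with Lemmas~3.9, 3.11 and 3.12. Shrinking a mask and resetting a heap both occur in their Lemma~3.19. By minimising over all counterexamples at once, we avoid having to prove that resetting preserves minimality. Lemma~\ref{lem:demand}(1) and the equivalence in Lemma~\ref{lem:translation} correspond to their Lemmas~3.18 and 5.5. Their closing section remarks that a wand with a supported left operand needs only a minimal extension to be checked, which anticipates Lemma~\ref{lem:demand}(4).

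Computing the permissions of an IDF assertion from the heap is a known idea. It appears as the required access set of Smans, Jacobs and Piessens \cite{SJP09}, in the semantics of Summers and Drossopoulou \cite{SD13}, and as the exact footprint in gradual verification \cite{ZDA24}. Our dry run is close to the inhale of Viper as formalised by Parthasarathy et al.\ \cite{PDBMS24}, where reads are checked against the mask and havocs take place on exhale. Fixing nondeterministic choices in advance is the idea behind the prophecy variables of Abadi and Lamport \cite{AL91}. Our contribution is to combine these ideas in Lemma~\ref{lem:outcomes}, with the final heap as the prophecy, so that no currying law is needed. Lifting splittings and extensions along restriction, as in Theorem~\ref{thm:correctness}, follows the usual pattern of a bounded morphism; see Docherty and Pym \cite{DP17}.

More recent foundations for IDF cover much richer languages. Dardinier et al.\ \cite{DSPSM25} give a generic verification language over an algebra which includes both SL and IDF states. Ling et al.\ \cite{LDAM26} give conditions under which encodings between state models are sound. Spies et al.\ \cite{Spies25} add heap-dependent assertions to Iris. These works use their own models, and we know of no later proof of the two theorems for the minimal-extension semantics.

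\section{Extensions and Limitations}\label{sec:extensions}

\subsubsection*{Infinite Masks}
We used finite support twice, to choose a least support in Lemma~\ref{lem:weakening} and in Theorem~\ref{thm:correctness}. No other proof could do without it.

\begin{proposition}\label{prop:infinite}
Suppose that there are countably infinitely many objects and at least three fields, and that masks and partial heaps may have infinite support. Then the equivalence of Theorem~\ref{thm:correctness} and the exhale equivalence of Theorem~\ref{thm:wp} both fail.
\end{proposition}

The idea is that SL can then express ownership of all but finitely many locations of an infinite family, a property with no minimal extension. The proof is in Appendix~\ref{app:proofs}, and nothing above depends on it.

\subsubsection*{Recursive Predicates}
Like the theorems of \cite{PS12}, ours do not cover recursive predicates or heap-dependent functions. Lemma~\ref{lem:outcomes} relies on two features of inhale: a location is overwritten only when it becomes readable, and only readable locations are read. An extension of this proof to such constructs would have to retain both.

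\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:infinite}]
Let $x,y,z$ range over the objects $o_0,o_1,\dots$, and let $l,r,f$ be distinct fields. Choose $H$ so that the pairs $(H[o,l],H[o,r])$ are exactly the pairs $(o_i,o_j)$ with $i\leq j$, and so that $H[o,f]=1$ for all $o$. Let $P$ give full permission to all $l$- and $r$-locations, and none to any other. Write $\neg a$ for $a\to0=1$, and put
\[
s=\exists z.\,\exists x.\,(z.l\pto{1}y*z.r\pto{1}x*x.f\pto{1}0),\qquad t=\exists y.\,\neg s.
\]

Consider any state $(K,P')$ such that $P'\geq P$ and $K$ agrees with $H$ on $\rds(P)$, and let $y=o_i$. In both semantics, $s$ says that some $(o_j,f)$ with $j\geq i$ has full permission and value $0$. So $\neg s$ has a counterexample exactly when some such location is unreadable or holds $0$. In that case it has one which adds permission to at most one location, and the last paragraph of the proof of Theorem~\ref{thm:correctness} yields a minimal local one. In these states, therefore, $t$ means the same in both semantics: all but finitely many $f$-locations are readable and hold a value other than $0$.

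The partial heap $H\res P$ has an extension satisfying $t$, so $H\res P\not\modelsSL\neg t$. But no counterexample to $\neg t$ at $(H,P)$ is minimal, since one more $f$-location can always be dropped from it. Hence $H,P\models\neg t$, and the equivalence of Theorem~\ref{thm:correctness} fails.

Finally, let $P_1$ give full permission everywhere. Then $H,P_1\models t$, so $(H,0)$ is a minimal local counterexample to $\neg t$ at $(H,P_1)$. Thus $\wpch(\exhale\,(0=0),\neg t)$ is false at $(H,P_1)$. Yet the splitting $P_1=(P_1-P)+P$ gives $H,P_1\models(0=0)*\neg t$.
\end{proof}

\end{document}
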